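# EXISTENCE AND STABLE NONEXISTENCE OF OPTIMAL CONTROLS FOR AN EXPLOSIVE HEAT EQUATION WITH A STATE CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a bound on the $L^2$ norm of the state, imposed at each time, keeps optimal trajectories of the explosive cubic heat equation away from blow-up. The cost is quadratic and the control acts on an open subset of a smooth bounded domain. In dimension two, every feasible problem has a solution. If the target is stationary, or more generally has an integrable time derivative, this remains true without the state constraint. In dimension three, assume that the control region is not dense. For every such target, every level of the constraint and every weight of the control, we construct an initial state and a short horizon for which the problem is feasible and has no solution, and the same holds for all nearby data. The infimum is then reached only by trajectories that blow up exactly at the final time, with the state constraint inactive. The proof combines a variation of the horizon, based on null controllability, with a convexity property that the equation preserves up to blow-up.

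**Keywords:** Optimal control, parabolic equations, state constraints, blow-up, existence of solutions, relaxation, null controllability.

**AMS Classification** 49J20, 35K58, 35B44, 93B05.

## 1. Introduction

The optimal control of parabolic equations whose solutions may blow up goes back to Lions [15]; see Bonnans [3] for boundary control. For the equation $y_t-\Delta y=y^3+u$, Lions obtains optimal controls by putting the $L^6$ norm of the state in the cost, which bounds the nonlinear term. Amann and Quittner [1] replaced this device by a priori estimates for superlinear equations. They treat costs that bound the final state in $L^q$, with $q$ above the scaling exponent, and they discuss the sharpness of their conditions; see also [2]. For the cubic equation the scaling exponent is the dimension $n$. For nonlinearities that do not produce blow-up, see Casas and Wachsmuth [5]. Bonnans and Jaisson [4] studied the cubic equation for $n\in\{2,3\}$, with a quadratic cost and a bound on the $L^2$ norm of the state at each time. They obtained optimality conditions for both signs of the nonlinearity, and left existence open for the explosive sign [4, Remark 2.3]. The $L^2$ norm is critical when $n=2$ and below the scaling exponent when $n=3$.

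Their problem contains a second, implicit constraint: the state must exist up to the final time $T$. The set of controls with this property is open. We ask whether this implicit constraint can be the active one, and whether it can stay active when the data are perturbed. An isolated example is easy to obtain by taking as target a solution that blows up at time $T$, but it says nothing about nearby data or about a given stationary target. To our knowledge the question has not been considered before.

Section 2 states the problem and the a priori estimates. In section 3 we show how to delay or advance a whole trajectory by a small change of the control. It follows that allowing blow-up at time $T$ does not change the value of the problem. In section 4 we prove that for $n=2$ every feasible problem has a solution. For targets with an integrable time derivative this holds even without the state constraint. Section 5 contains the main result, theorem 5.1. Let $n=3$, and assume that the control region is not dense. For every target of the above kind, every constraint level and every control weight, there are an initial state and a short horizon such that, on a whole neighbourhood of these data, the problem is feasible and has no solution. We do not treat a dense control region in dimension three, nor a horizon prescribed in advance.

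## 2. Framework

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded connected open set with $C^\infty$ boundary, and let $\omega$ be a nonempty open subset of $\Omega$. The state equation of [4] is $y_t-\Delta y+\gamma y^3=u$. We consider $\gamma<0$. Multiplying the state and the control by $|\gamma|^{1/2}$, we may assume that $\gamma=-1$:

$$y_t-\Delta y=y^3+u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,\qquad y(0)=y_0\in H^1_0(\Omega).\tag{2.1}$$

Controls belong to $L^2(\omega\times(0,\infty))$. They are extended by zero outside $\omega$, and also after the horizon when they are given on a finite interval. We write $|\cdot|_s$ for the norm of $L^s(\Omega)$, $(\cdot,\cdot)$ for the scalar product of $L^2(\Omega)$, and $\|\cdot\|_2$ for the $L^2$ norm in space and time. Bars without subscript denote the Euclidean norm. Constants $c$ may change from line to line and may always depend on $\Omega$ and $\omega$. For a bounded interval $I$, set

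$$X(I):=L^2(I;H^2\cap H^1_0(\Omega))\cap H^1(I;L^2(\Omega)),\qquad \|z\|_{X(I)}:=\sup_I|\nabla z|_2+\|z_t\|_2+\|\Delta z\|_2 .$$

Since $H_0^1(\Omega)\subset L^6(\Omega)$, we have the following linear estimate. If $I=[t_0,t_1]$ has length at most 1 and $\sup_I|b|_3\le M$, then the solution of the Dirichlet problem $z_t-\Delta z=bz+f$ satisfies

$$\|z\|_{X(I)}\le c(M)\,(|\nabla z(t_0)|_2+\|f\|_2).\tag{2.2}$$

Equation (2.1) has a unique maximal solution, defined on an interval $[0,T^*)$ with $T^*=T^*(y_0,u)$, and it belongs to $X(0,t)$ for all $t<T^*$; see [4, Section 2]. We use three standard facts, which follow from (2.2) and the contraction principle and hold for any square integrable right-hand side.

- **(F1)** If $|\nabla y_0|_2+\|u\|_2\le M$, then $T^*>\tau$ and $\|y\|_{X(0,\tau)}\le c$, where $\tau>0$ and $c$ depend only on $M$.
- **(F2)** If $T^*<\infty$, then $|\nabla y(t)|_2\to\infty$ as $t\uparrow T^*$.
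- **(F3)** The condition $t<T^*(y_0,u)$ is open in $y_0$, and $y\in X(0,t)$ depends continuously on $y_0$.

The data of the problem are $d=(y_0,y_d,N,R,T)$, where $N>0$, $R>|y_0|_2$, $T>0$, and the target $y_d$ belongs to $L^2(Q)$, $Q:=\Omega\times(0,T)$. The cost is

$$J_T(u,y):=\tfrac12\int_0^T\big(|y(t)-y_d(t)|_2^2+N|u(t)|_2^2\big)\,dt .$$

By (F2), the state belongs to $X(0,T)$ iff $T^*>T$. The problem of [4], where the constraint level is written $C=R^2/2$, is therefore

$$\operatorname{Min}\ J_T(u,y)\quad\text{subject to (2.1)},\quad T^*>T,\quad |y(t)|_2\le R\ \text{ for }t\le T.\tag{P}$$

We denote by $(P_\infty)$ the same problem without the bound on $|y(t)|_2$. The *relaxed problem* allows blow-up at the final time:

$$\operatorname{Min}\ J_T(u,y)\quad\text{subject to (2.1)},\quad T^*\ge T,\quad |y(t)|_2\le R\ \text{ for }t<T.\tag{RP}$$

Its value is denoted by $V(d)\in[0,\infty]$. Finally, let $\mathcal Y$ be the Banach space of locally absolutely continuous $y_d:[0,\infty)\to L^2(\Omega)$ such that

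$$\|y_d\|_*:=\sup_t|y_d(t)|_2+\int_0^\infty|\dot y_d(t)|_2\,dt<\infty .$$

It contains all stationary targets $y_d\in L^2(\Omega)$.

The next lemma adapts classical energy arguments to the controlled equation; see Cazenave and Lions [6] and, for the critical case (ii), [18, Section 16].

**LEMMA 2.1.** *Let $|\nabla y_0|_2+\|u\|_2\le M$ and $T\le\min(M,T^*)$. There is $c=c(M)$ such that, for $0\le s\le t<T$:*

(i) $|y(s)|_2^2\le|y(t)|_2^2+c$;

(ii) *if $n=2$, then* $\|y\|_{X(0,t)}\le c\exp(c|y(t)|_2^2)$;

(iii) *if $n=3$ and $|y|_2\le M$ on $[0,T)$, then* $\|y\|_{X(0,t)}\le c\exp(c/(T-t))$.

*Proof.* The energy $E(y):=\frac12|\nabla y|_2^2-\frac14|y|_4^4$ has time derivative $-|y_t|_2^2+(u,y_t)$. Hence

$$2E(y(t))+\int_0^t|y_t|_2^2\le|\nabla y_0|_2^2+\|u\|_2^2\le M^2.\tag{2.3}$$

Since $(y,y_t-u)=-2E(y)+\frac12|y|_4^4$, we get for a.a. $t$

$$\int_0^t|y_t|_2^2+\tfrac12|y(t)|_4^4\le M^2+(y(t),y_t(t)-u(t)).\tag{2.4}$$

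Young's inequality gives $|(y,u)|\le\frac14|y|_4^4+c(1+|u|_2^2)$, so that $\frac12|y|_4^4\le\frac{d}{dt}|y|_2^2+c(1+|u|_2^2)$. This proves (i), and also

$$\int_0^t|y|_4^4\le2|y(t)|_2^2+c.\tag{2.5}$$

Multiplying (2.1) by $-\Delta y$, we obtain

$$\frac{d}{dt}|\nabla y|_2^2+|\Delta y|_2^2\le2|y|_6^6+2|u|_2^2.\tag{2.6}$$

If $n=2$, the Gagliardo–Nirenberg inequality gives $|y|_6^6\le c|y|_4^4|\nabla y|_2^2$. Then (ii) follows from (2.5), (2.6) and Gronwall's lemma, the bound on $y_t$ being given by the equation.

For (iii), set $G(t):=\int_0^t(|y_t|_2^2+|u|_2^2)$. By (2.4),

$$G+\tfrac12|y|_4^4\le2M^2+M\sqrt{2G'}.\tag{2.7}$$

If $G(t)>2M^2$, the positive function $(G-2M^2)^{-1}$ has derivative at most $-1/(2M^2)$ on $(t,T)$. So in all cases $G(t)\le 2M^2+2M^2/(T-t)$. Squaring (2.7), we deduce that $\int_0^t|y|_4^8\le c/(T-t)$. By Agmon's inequality,

$$2|y|_6^6\le2|y|_4^4|y|_\infty^2\le c|y|_4^4|\nabla y|_2|\Delta y|_2\le\tfrac12|\Delta y|_2^2+c|y|_4^8|\nabla y|_2^2 .$$

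We conclude again with (2.6) and Gronwall's lemma. □

**LEMMA 2.2.** *If $(RP)$ is feasible, it has a solution. The value $V$ is lower semicontinuous when $y_0$ varies in $H^1_0(\Omega)$, $y_d$ in $L^2_{\rm loc}([0,\infty);L^2(\Omega))$, and $(N,R,T)$ in $(0,\infty)^3$.*

*Proof.* Let $d_k\to d$, and let $(u_k,y_k)$ be feasible for the relaxed problem with data $d_k$, with bounded costs. Then $u_k$ is bounded, and by lemma 2.1 the states are bounded in $X(0,t)$ for each $t<T$ and large $k$. Along a subsequence, $u_k\rightharpoonup u$ and, for each $t<T$, $y_k\to y$ weakly in $X(0,t)$ and strongly in $C([0,t];L^2(\Omega))$. The cubes $y_k^3$ are bounded in $L^2(\Omega\times(0,t))$, and so converge weakly to $y^3$.

Thus $(u,y)$ is feasible for the relaxed problem with data $d$, and $J_t(u,y)$ does not exceed the lower limit of the costs. Letting $t\uparrow T$, we obtain both statements. □

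## 3. Variation of the horizon

### 3.1. Local controllability

We use the following result. It is the dual form of the observability inequality of Duyckaerts, Zhang and Zuazua [7] for potentials in $L^\infty(I;L^p(\Omega))$, $p\ge n$, which rests on the Carleman estimate of Fursikov and Imanuvilov [10].

**(NC)** *Let $I$ be an interval of length $\tau\le1$, and let $\sup_I|b|_3\le M$. For the Dirichlet problem $z_t-\Delta z=bz+v$, every initial state $z_0\in L^2(\Omega)$ can be driven to zero at the end of $I$ by a control $v\in L^2(\omega\times I)$ such that $\|v\|_2\le e^{c/\tau}|z_0|_2$, where $c=c(M)$.*

Local controllability to trajectories is also classical [10]. We give a proof because our trajectories need not be bounded and we need uniform constants.

**LEMMA 3.1.** *Let $I=[t_0,t_0+\tau]$, $\tau\le1$, and let $(u,y)$ solve the state equation on $I$, with $\|y\|_{X(I)}\le M$. There are $\delta,c>0$, depending only on $M$ and $\tau$, with the following property. If $z_0\in H_0^1(\Omega)$ and $|\nabla z_0|_2\le\delta$, the state equation has a solution $(u+v,y+z)$ on $I$ such that*

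$$z(t_0)=z_0,\qquad z(t_0+\tau)=0,\qquad\|v\|_2+\|z\|_{X(I)}\le c|\nabla z_0|_2 .$$

*Proof.* The equation for $z$ is

$$z_t-\Delta z=3y^2z+\mathcal N(z)+v,\qquad\mathcal N(z):=3yz^2+z^3.\tag{3.1}$$

For any subinterval $I'$, the map $\mathcal N:X(I')\to L^2(\Omega\times I')$ has Lipschitz constant at most $c\rho$ on the ball of radius $\rho\le1$.

Split $I$ into consecutive intervals $I_j$, $j\ge0$, of lengths $\tau_j=\frac\tau3(\frac23)^j$. Let $z_j$ be the value of $z$ at the left end of $I_j$. On $I_j$, take the control given by (NC) for $b=3y^2$ and the initial state $z_j$, and let $\hat z$ be the state of that linear equation. By (2.2), for some $c_1>0$,

$$\|v\|_{L^2(\omega\times I_j)}+\|\hat z\|_{X(I_j)}\le s_j:=e^{c_1/\tau_j}|\nabla z_j|_2 .$$

There is $\bar s=\bar s(M)>0$ such that, if $s_j\le\bar s$, the contraction principle gives a solution of (3.1) on $I_j$ with $\|z-\hat z\|_{X(I_j)}\le cs_j^2\le s_j$. As $\hat z$ vanishes at the end of $I_j$, we get $s_{j+1}\le\exp(c_2(\frac32)^j)s_j^2$ for some $c_2>0$.

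Taking logarithms, dividing by $2^{j+1}$ and summing, we find $s_j\le(e^{2c_2}s_0)^{2^j}$. So if $e^{2c_2}s_0\le\min(\bar s,\frac12)$, the construction continues for all $j$, and $\sum_js_j\le2e^{2c_2}s_0$. This gives the required pair $(v,z)$. □

### 3.2. Delayed and advanced trajectories

Fix $\tau\in(0,\frac13]$, and set

$$\zeta:=\tau^{-1}\mathbf 1_{(0,\tau)},\qquad\phi_\varepsilon(s):=s+\varepsilon\int_0^s\zeta .$$

Thus $\phi_\varepsilon(s)=s+\varepsilon$ for $s\ge\tau$. The constants in the next lemma depend only on the beginning of the trajectory, so they are not affected by a later blow-up.

**LEMMA 3.2.** *Let $(u,y)$ solve (2.1), with $T^*>3\tau$ and $\|y\|_{X(0,3\tau)}\le M$. There are $\varepsilon_0\in(0,\tau/2)$ and $c$, depending only on $M$ and $\tau$, and for $|\varepsilon|\le\varepsilon_0$ there is a solution $(u^\varepsilon,y^\varepsilon)$ of (2.1) with the same initial state, such that*

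$$u^\varepsilon\circ\phi_\varepsilon=u+v_\varepsilon,\qquad y^\varepsilon\circ\phi_\varepsilon=y+z_\varepsilon,\qquad(v_\varepsilon,z_\varepsilon)=0\ \text{ for }s\ge3\tau .$$

*In particular $T^*(y_0,u^\varepsilon)=T^*(y_0,u)+\varepsilon$. Moreover, for some $(v,z)$ independent of $\varepsilon$,*

$$\|v\|_2+\|z\|_{X(0,3\tau)}\le c,\qquad\|v_\varepsilon-\varepsilon v\|_2+\|z_\varepsilon-\varepsilon z\|_{X(0,3\tau)}\le c\varepsilon^2.\tag{3.2}$$

*Proof.* In the variable $s$, the state equation for $(u^\varepsilon,y^\varepsilon)$ reads

$$\partial_sz_\varepsilon=\varepsilon\zeta y_s+(1+\varepsilon\zeta)\big(\Delta z_\varepsilon+3y^2z_\varepsilon+\mathcal N(z_\varepsilon)+v_\varepsilon\big),\qquad z_\varepsilon(0)=0 .$$

Let $z$ solve $z_s-\Delta z=3y^2z+\zeta y_s+v$ with $z(0)=0$. Here $v$ is supported in $[\tau,2\tau]$ and is chosen by (NC) so that $z=0$ for $s\ge2\tau$. The first bound in (3.2) follows from (2.2).

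On $(0,2\tau)$, take $v_\varepsilon=\varepsilon v$ and $z_\varepsilon=\varepsilon z+h$. Then $h(0)=0$ and

$$h_s-\Delta h-3y^2h=(1+\varepsilon\zeta)\mathcal N(\varepsilon z+h)+\varepsilon\zeta\big((\Delta+3y^2)(\varepsilon z+h)+\varepsilon v\big).$$

The right-hand side is $O(\varepsilon^2)$ in $L^2$ when $h=0$. Its Lipschitz constant is $O(|\varepsilon|)$ on the ball of radius $|\varepsilon|$ of $X(0,2\tau)$. By (2.2) and the contraction principle, there is a solution with $\|h\|_{X(0,2\tau)}\le c\varepsilon^2$.

Hence $|\nabla z_\varepsilon(2\tau)|_2\le c\varepsilon^2$. Lemma 3.1 drives this remainder to zero on $[2\tau,3\tau]$, with a control and a state of size $O(\varepsilon^2)$. □

**LEMMA 3.3.** *In lemma 3.2, assume also that $y_d\in\mathcal Y$ and that $\|u\|_2$, $N$ and $\|y_d\|_*$ are at most $M$. There are $c=c(M,\tau)$ and a number $\alpha$ with $|\alpha|\le c$ such that, for all $S\in[3\tau,T^*)$ and $|\varepsilon|\le\varepsilon_0$,*

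$$\big|J_{S+\varepsilon}(u^\varepsilon,y^\varepsilon)-J_S(u,y)-\alpha\varepsilon\big|\le\Big(\sup_{[0,S]}|y|_2+\|y_d\|_*\Big)\|y_d\|_*\,|\varepsilon|+c\varepsilon^2.\tag{3.3}$$

*Proof.* A change of variable gives

$$J_{S+\varepsilon}(u^\varepsilon,y^\varepsilon)=\tfrac12\int_0^S(1+\varepsilon\zeta)\big(|y+z_\varepsilon-y_d\circ\phi_\varepsilon|_2^2+N|u+v_\varepsilon|_2^2\big)\,ds .$$

If we replace $y_d\circ\phi_\varepsilon$ by $y_d$, then by (3.2) this becomes $J_S(u,y)+\alpha\varepsilon+O(\varepsilon^2)$, with

$$\alpha:=\int_0^{3\tau}\Big((y-y_d,z)+N(u,v)+\tfrac12\zeta\big(|y-y_d|_2^2+N|u|_2^2\big)\Big)ds .$$

The error made by the replacement is at most

$$\Big(\sup_{[0,S]}|y|_2+\|y_d\|_*+c|\varepsilon|\Big)\int_0^S|y_d(\phi_\varepsilon(s))-y_d(s)|_2\,ds .$$

Since $\phi_\varepsilon(s)$ lies between $s$ and $s+\varepsilon$, Fubini's theorem bounds the last integral by $|\varepsilon|\,\|y_d\|_*$. □

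### 3.3. Relaxation

**THEOREM 3.4.** *Let $n\in\{2,3\}$ and $y_d\in L^2(Q)$. Then $(P)$ is feasible iff $(RP)$ is feasible, and the two problems have the same value. The solutions of $(P)$ are the solutions of $(RP)$ for which $T^*>T$.*

*Proof.* Let $(u,y)$ be feasible for $(RP)$. Choose $\tau<\min(T,1)/3$ such that $|y|_2<R$ on $[0,3\tau]$. For small $\varepsilon>0$, the pair $(u^\varepsilon,y^\varepsilon)$ of lemma 3.2 is then feasible for $(P)$.

For every $f\in L^2(Q)$ we have $f\circ\phi_\varepsilon^{-1}\to f$ in $L^2(Q)$ as $\varepsilon\downarrow0$, by density of continuous functions. Together with (3.2), this gives $J_T(u^\varepsilon,y^\varepsilon)\to J_T(u,y)$. So the values coincide, and the last statement follows. □

## 4. Existence in dimension two

**THEOREM 4.1.** *Let $n=2$.*

(i) *If $y_d\in L^2(Q)$ and $(P)$ is feasible, then $(P)$ has a solution.*

(ii) *If $y_d\in\mathcal Y$ and $(P_\infty)$ is feasible, then $(P_\infty)$ has a solution.*

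*Proof.* (i) By lemma 2.2, $(RP)$ has a solution. By lemma 2.1(ii) and the state constraint, $|\nabla y|_2$ is bounded on $[0,T)$. Hence $T^*>T$.

(ii) Let $(u_k,y_k)$ be a minimizing sequence. It is bounded in $L^2(Q)^2$. Integrating lemma 2.1(i) with respect to the later time, we get $(T-t)|y_k(t)|_2^2\le c$. By lemma 2.1(ii), $y_k$ is bounded in $X(0,t)$ for each $t<T$. As in lemma 2.2, we obtain a solution $(u,y)$ of (2.1) with $T^*\ge T$ and $J_T(u,y)\le\operatorname{val}(P_\infty)$.

Assume that $T^*=T$. By (F2) and lemma 2.1(ii), $m_\varepsilon:=\sup_{[0,T-\varepsilon]}|y|_2$ tends to infinity as $\varepsilon\downarrow0$. By lemma 2.1(i), $|y-y_d|_2\ge m_\varepsilon-c$ on $[T-\varepsilon,T)$. Thus, for small $\varepsilon>0$,

$$J_T(u,y)\ge J_{T-\varepsilon}(u,y)+\tfrac12\varepsilon(m_\varepsilon-c)^2 .$$

Fix $\tau<\min(T,1)/4$. The delayed pair $(u^\varepsilon,y^\varepsilon)$ is feasible for $(P_\infty)$, and (3.3) with $S=T-\varepsilon$ gives

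$$J_T(u^\varepsilon,y^\varepsilon)\le J_{T-\varepsilon}(u,y)+c\,\varepsilon(1+m_\varepsilon).$$

So $J_T(u^\varepsilon,y^\varepsilon)<J_T(u,y)\le\operatorname{val}(P_\infty)$ for small $\varepsilon$, which is impossible. Hence $T^*>T$, and $(u,y)$ is optimal. □

## 5. Stable nonexistence in dimension three

Throughout this section $n=3$.

**THEOREM 5.1.** *Assume that $\omega$ is not dense in $\Omega$. Let $\bar y_d\in\mathcal Y$, $\bar N>0$ and $\bar R>0$ be arbitrary. There exist $\bar y_0\in C_c^\infty(\Omega)$, $\bar T>0$, and a neighbourhood of $\bar d:=(\bar y_0,\bar y_d,\bar N,\bar R,\bar T)$ in $H^1_0(\Omega)\times\mathcal Y\times(0,\infty)^3$, such that for all data $d$ in this neighbourhood:*

(i) *$|y_0|_2<R$ and $(P)$ is feasible;*

(ii) *neither $(P)$ nor $(P_\infty)$ has a solution;*

(iii) *$(RP)$ has a solution, and each of its solutions satisfies $T^*=T$ and $\sup_{t<T}|y(t)|_2<R$.*

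The proof, given in section 5.3, relies on the following proposition.

**PROPOSITION 5.2.** *Assume that $\omega$ is not dense in $\Omega$, and let $R>0$ and $\theta>0$. There exist $\bar y_0\in C_c^\infty(\Omega)$ and $\delta>0$ such that, whenever $|\nabla(y_0-\bar y_0)|_2\le\delta$ and $\|u\|_2\le1$,*

$$T^*(y_0,u)<\theta\qquad\text{and}\qquad|y(t)|_2\le R/2\ \text{ for all }t<T^*(y_0,u).$$

For radially decreasing solutions without control, blow-up with bounded $L^2$ norm is due to Friedman and McLeod [9]. The stability of single point blow-up with respect to the initial state, with its exact profile, is due to Merle and Zaag [16]; see also [8, 12]. We need less than the profile, but we need it uniformly over a ball of controls. We obtain it from the maximum principle, applied to quantities in the spirit of [9] and of the Harnack estimates of Li and Yau [14] and Hamilton [11].

### 5.1. A convexity property preserved by the equation

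Set $\beta:=1/800$. For a positive $C^2$ function $y$ of $x$, define

$$Z:=\Delta y-\frac52\frac{|\nabla y|^2}{y}+\frac{y^3}{72},\qquad W:=-D^2y+4\frac{\nabla y\otimes\nabla y}{y}-\beta y^{5/2}\,\mathrm{Id},\qquad\Gamma:=\frac{|\nabla y|^2}{y^4}.$$

We say that $y$ is *peaked* at a point if, at this point,

$$y>1,\qquad Z>0,\qquad\Gamma<1/36,\qquad W\text{ is positive definite}.\tag{5.1}$$

This is an open condition on $(y,\nabla y,D^2y)$.

**LEMMA 5.3.** *Let $D$ be an open ball, and let $y$ be a smooth solution of $y_t=\Delta y+y^3$ on $\bar D\times[t_0,t_1]$. Assume that $y$ is peaked on $\bar D\times\{t_0\}$ and on $\partial D\times[t_0,t_1]$. Then $y$ is peaked on $\bar D\times[t_0,t_1]$. Moreover, if $x(t)$ is a maximum point of $y(\cdot,t)$ in $\bar D$ and $c_0:=(4/\beta)^{2/3}$, then on this cylinder*

$$y_t\ge\tfrac12y^3,\qquad y(x,t)\le c_0|x-x(t)|^{-4/3}.\tag{5.2}$$

*Proof.* a) Identities. Set $\mathcal L:=\partial_t-\Delta-3y^2$. For a fixed unit vector $e$, write $y_e:=e\cdot\nabla y$ and $\Theta_e:=\nabla y_e-y_e\nabla y/y$. Where $y>0$, differentiation of the equation gives

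$$\mathcal Ly_{ee}=6yy_e^2,\qquad\mathcal L\frac{y_e^2}{y}=2yy_e^2-\frac2y|\Theta_e|^2,\qquad\mathcal Ly^q=(q-3)y^{q+2}-q(q-1)y^{q-2}|\nabla y|^2 .$$

With an orthonormal basis $(e_i)$ and $W_{ee}:=e\cdot We$, we deduce that

$$\mathcal LZ=\frac{11}{12}y|\nabla y|^2+\frac5y\sum_i|\Theta_{e_i}|^2\ge0,\tag{5.3}$$

$$\mathcal LW_{ee}=2yy_e^2-\frac8y|\Theta_e|^2+\frac\beta2y^{9/2}+\frac{15\beta}4y^{1/2}|\nabla y|^2.\tag{5.4}$$

b) Invariance. Assume that (5.1) fails for the first time at $\bar t>t_0$, at a point $\bar x$, which must belong to $D$. The non-strict versions of (5.1) hold on $\bar D\times[t_0,\bar t]$. We check that all four conditions are in fact strict at $(\bar x,\bar t)$.

Since $Z\ge0$, we have $y_t\ge\frac{71}{72}y^3$. So $y$ increases with time, and $y>1$.

By (5.3), $Z_t-\Delta Z\ge3y^2Z\ge0$. So $Z$ is not less than its minimum over the parabolic boundary, and $Z>0$.

Suppose that $\Gamma(\bar x,\bar t)=1/36$. Then $\nabla\Gamma=0$ at this point, that is, $D^2y\,\nabla y=2|\nabla y|^2\nabla y/y$. The second derivative of $y$ in the direction of $\nabla y$ is thus $2|\nabla y|^2/y$. In the orthogonal directions it is nonpositive, because $W\ge0$. Hence $\Delta y\le2|\nabla y|^2/y$, and $Z\le y^3(\frac1{72}-\frac\Gamma2)=0$. This contradicts $Z>0$.

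Suppose finally that $We=0$ at $(\bar x,\bar t)$, for some unit vector $e$. The function $W_{ee}$ is nonnegative up to time $\bar t$ and vanishes at this point, so $\mathcal LW_{ee}\le0$ there. But $We=0$ means that $\Theta_e=3y_e\nabla y/y-\beta y^{5/2}e$. Therefore

$$|\Theta_e|^2=9\Gamma y^2y_e^2-6\beta y^{3/2}y_e^2+\beta^2y^5 ,$$

and (5.4) gives

$$\mathcal LW_{ee}\ge(2-72\Gamma)\,yy_e^2+\beta y^4\big(\tfrac12y^{1/2}-8\beta\big)>0 .$$

This is again a contradiction. So $y$ is peaked on the whole cylinder, and the first inequality in (5.2) holds.

c) Decay. We have $D^2(y^{-3})=3y^{-4}(W+\beta y^{5/2}\mathrm{Id})\ge3\beta y^{-3/2}\mathrm{Id}$. Along a segment of $\bar D$ starting at $x(t)$ with unit direction $e$, the function $h(s):=y(x(t)+se,t)^{-3}$ therefore satisfies

$$h''\ge3\beta\sqrt h,\qquad h(0)>0,\qquad h'(0)\ge0 .$$

The function $k(s):=(\beta/4)^2s^4$ satisfies $k''=3\beta\sqrt k$. As long as $h-k$ is positive, it is convex, hence nondecreasing. So $h>k$ on the whole segment, which is the second inequality in (5.2). □

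### 5.2. Blow-up with bounded $L^2$ norm

We record the standard local regularity that we need. The norm of $C^k$ is the largest of the uniform norms of the derivatives of order at most $k$.

**LEMMA 5.4.** *Let $O'\Subset O\Subset\Omega\setminus\bar\omega$ be open, $k\ge2$, and $0<t_1-t_0\le1$. Let $y\in X(t_0,t_1)$ solve the state equation, with $\sup_t\|y(t)\|_{L^6(O)}\le M$. Then $y$ is smooth in $O\times(t_0,t_1]$, and:*

(i) $\|y(t_1)\|_{C^k(\bar O')}\le c(M,O,O',k,t_1-t_0)$;

(ii) *if $\|y(t_0)\|_{C^{k+1}(\bar O)}\le M$, then $\|y(t)-y(t_0)\|_{C^k(\bar O')}\le c(M,O,O',k)\,(t-t_0)^{1/4}$ for $t\in[t_0,t_1]$.*

*Proof.* For $\xi\in C_c^\infty(O)$ we have $(\partial_t-\Delta)(\xi y)=\xi y^3+y\Delta\xi-2\operatorname{div}(y\nabla\xi)$ in $\mathbb R^3$. The norms of $e^{t\Delta}:L^2\to L^\infty$ and of $\nabla e^{t\Delta}:L^6\to L^\infty$ are both $O(t^{-3/4})$. So Duhamel's formula bounds $y$ locally in $L^\infty$, up to time $t_0$ in case (ii).

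The local $L^p$ and Schauder estimates [13, Chapter IV], applied on a finite decreasing sequence of open sets, then bound $y$ in the parabolic Hölder space of order $k+\frac12$. In case (ii) this bound holds up to time $t_0$. □

*Proof of proposition 5.2.* We choose $r$, $t_*$, $\eta$, $t_0$ and $\delta$, in this order.

a) The initial state. Put the origin at a point of $\Omega\setminus\bar\omega$, and write $B_\rho$ for the open ball of radius $\rho$ centered there. For $\eta\in[0,\frac12]$ and $a:=1/400$, set

$$w:=\eta+a|x|^2,\qquad\varphi_\eta:=w^{-1/2}.$$

For $y=\varphi_\eta$, a direct computation gives

$$\frac{Z}{y^3}=\frac1{72}-3a+\frac{|\nabla w|^2}{8w},\qquad\frac{W}{y^3}=(a-\beta w^{1/4})\,\mathrm{Id}+\frac{\nabla w\otimes\nabla w}{4w},\qquad\Gamma=\frac{a^2|x|^2}{w}\le a .$$

Hence $\varphi_\eta$ is peaked at every point of $\bar B_1$, the origin being excluded when $\eta=0$.

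Fix $r\le1/5$ so small that $\bar B_{5r}\subset\Omega\setminus\bar\omega$ and

$$\big\|c_0|x|^{-4/3}\big\|_{L^2(B_{4r})}\le R/4,\qquad\|\varphi_0\|_{L^2(B_{5r})}\le R/12.\tag{5.5}$$

This is possible because $n=3$. Fix $\psi_0\in C_c^\infty(B_{5r})$ with $0\le\psi_0\le1$ and $\psi_0=1$ on $B_{4r}$. We will take $\bar y_0:=\psi_0\varphi_\eta$, for a small $\eta>0$. Set

$$D:=B_{2r},\qquad A:=B_{4r}\setminus\bar B_r,\qquad M_0:=c_0(r/2)^{-4/3}.$$

Choose $\kappa\in(0,1]$ such that a function is peaked on $\partial D$ whenever its derivatives of order at most 2 differ there from those of $\varphi_0$ by at most $2\kappa$.

b) The exterior region. We claim that there is $t_*\in(0,1]$, independent of $\eta\in(0,\frac12]$, with the following property. Let $y$ be a state on $[t_0,t_1]$, with $t_1\le t_0+t_*$ and $\|u\|_2\le1$, such that

$$|\nabla(y(t_0)-\bar y_0)|_2\le2,\qquad\|y(t_0)-\varphi_0\|_{C^3(\bar A)}\le\kappa,\tag{5.6}$$

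$$|y(x,t)|\le M_0\quad\text{for }r\le|x|\le2r,\ \ t\in[t_0,t_1].\tag{5.7}$$

Then, for $t\in[t_0,t_1]$,

$$y(t)\text{ is peaked on }\partial D,\qquad\|y(t)-y(t_0)\|_{L^2(\Omega\setminus D)}\le R/12.\tag{5.8}$$

All bounds in this step are independent of $\eta$. Let $\psi$ be smooth, equal to 0 for $|x|\le5r/4$ and to 1 for $|x|\ge7r/4$. By (5.6), (5.7) and lemma 5.4(ii), $y$ and $\nabla y$ are bounded for $5r/4\le|x|\le7r/4$. The function $\tilde y:=\psi y$ solves $\tilde y_t-\Delta\tilde y=\tilde y^3+f$, where

$$f:=u+(\psi-\psi^3)y^3-2\nabla\psi\cdot\nabla y-y\Delta\psi .$$

This right-hand side is bounded in $L^2$, and $\tilde y(t_0)$ is bounded in $H_0^1(\Omega)$ by (5.6). By (F1), $\tilde y$ is bounded in $X(t_0,t_1)$ if $t_*$ is small.

Since $\tilde y=y$ outside $D$, the norm in (5.8) is at most $ct_*^{1/2}$. Together with (5.7), we also get a bound on $y(t)$ in $L^6(A)$. By lemma 5.4(ii), the derivatives of order at most 2 of $y(t)-y(t_0)$ are then at most $ct_*^{1/4}$ on $\partial D$. The claim follows by reducing $t_*$.

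c) The initial layer. Fix $\eta>0$ so small that

$$5\eta<\min(t_*,\theta),\qquad\tfrac12\eta^{-1/2}>M_0,\qquad\|\varphi_\eta-\varphi_0\|_{C^3(\bar A)}\le\kappa/2 .$$

Choose $\kappa'\in(0,\kappa/2]$ such that every function within $\kappa'$ of $\bar y_0$ in $C^3(\bar B_{4r})$ is peaked on $\bar D$ and is at least $\frac12\eta^{-1/2}$ at the origin. We show that there are $t_0\in(0,\eta)$ and $\delta>0$ such that all $(y_0,u)$ as in the statement satisfy $T^*>t_0$ and

$$\sup_{[0,t_0]}|y|_2\le R/6,\qquad|\nabla(y(t_0)-\bar y_0)|_2\le2,\qquad\|y(t_0)-\bar y_0\|_{C^3(\bar B_{4r})}\le\kappa'.\tag{5.9}$$

Constants may now depend on $\eta$. For $\delta\le1$, by (F1), the states are bounded in $X(0,\tau)$ for some $\tau>0$. So for $t\le\tau$ we have

$$|y(t)-y_0|_2\le c\sqrt t,\qquad|\nabla(y(t)-e^{t\Delta}y_0)|_2\le\|y^3+u\|_{L^2(\Omega\times(0,t))}\le1+c\sqrt t ,$$

where $e^{t\Delta}$ is now the Dirichlet semigroup. Since $|\bar y_0|_2\le R/12$, the first two inequalities in (5.9) hold for all small $t_0$ and $\delta$.

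Let $\hat y$ be the state associated with $\bar y_0$ and the same control $u$. By lemma 5.4(ii), we can fix $t_0$ so that also $\|\hat y(t_0)-\bar y_0\|_{C^3(\bar B_{4r})}\le\kappa'/2$, for all $\|u\|_2\le1$. The difference $y(t_0)-\hat y(t_0)$ is $O(\delta)$ in $H^1_0(\Omega)$, by (2.2) with $b=y^2+y\hat y+\hat y^2$. It is bounded in $C^4(\bar B_{4r})$ by lemma 5.4(i). By interpolation, it tends to zero in $C^3(\bar B_{4r})$ as $\delta\to0$, uniformly in $u$. This proves (5.9), and hence (5.6).

d) Continuation. Set $t_2:=\min(T^*,t_0+t_*)$. By (5.9), $y(t_0)$ is peaked on $\bar D$. Assume that there is a first time $t_1\in(t_0,t_2)$ at which $y$ fails to be peaked at some point of $\partial D$.

By lemma 5.3, (5.2) holds on $\bar D\times[t_0,t_1)$. The value $y(0,t)$ at the origin is thus increasing, and so exceeds $M_0$. The second inequality in (5.2), at $x=0$, gives $|x(t)|<r/2$. The same inequality, for $r\le|x|\le2r$, then gives (5.7), which extends to time $t_1$ by continuity. By step b, $y(t_1)$ is peaked on $\partial D$, a contradiction.

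Therefore (5.2), (5.7) and (5.8) hold for all $t\in[t_0,t_2)$. By (5.2), the positive function $y(0,t)^{-2}$ has derivative at most $-1$, and its value at $t_0$ is at most $4\eta$. So $t_2\le t_0+4\eta<t_0+t_*$. It follows that $T^*=t_2<5\eta<\theta$.

Finally, let $t\in[t_0,T^*)$. We have $\|y(t)\|_{L^2(D)}\le R/4$ by (5.2) and (5.5), and $\|y(t)\|_{L^2(\Omega\setminus D)}\le R/4$ by (5.8) and (5.9). For $t\le t_0$ the required bound is part of (5.9). □

### 5.3. The slope of the value with respect to the horizon

An optimal trajectory that is regular at time $T$, and stays strictly inside the constraint, can be prolonged at a bounded cost per unit time. We choose a horizon at which the value grows faster than this. Lemma 3.3 makes the comparison uniform with respect to the data.

*Proof of theorem 5.1.* a) Choice of the data. Set $\Lambda:=\bar R+\|\bar y_d\|_*$, and choose $\theta>0$ such that $3\Lambda^2\theta<\bar N/2$. Let $\bar y_0$ and $\delta$ be given by proposition 5.2 for $\bar R$ and $\theta$. Write $\bar V(T):=V(\bar y_0,\bar y_d,\bar N,\bar R,T)$, and consider

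$$g(T):=\bar V(T)-3\Lambda^2T,\qquad T\in(0,\theta].$$

This function is lower semicontinuous by lemma 2.2, and $g(T)\ge-3\Lambda^2T$. For small $T$ the zero control is feasible and costs at most $\frac12\Lambda^2T$, so $g(T)<0$. A control that is feasible for the relaxed problem with horizon $\theta$ has norm greater than 1, so $\bar V(\theta)\ge\bar N/2$ and $g(\theta)>0$.

Hence $g$ attains a negative minimum at some $\bar T\in(0,\theta)$. We obtain

$$\bar V(\bar T)<\bar N/2,\qquad\bar V(\bar T+\varepsilon)\ge\bar V(\bar T)+3\Lambda^2\varepsilon\quad\text{for }0<\varepsilon<\theta-\bar T.\tag{5.10}$$

From now on, $d$ is so close to $\bar d$ that $|\nabla(y_0-\bar y_0)|_2\le\delta$, $R\ge\frac34\bar R$ and $\frac12\bar R+\|y_d\|_*\le\Lambda$.

b) Feasibility and continuity of the value. By theorem 3.4, problem $(P)$ with data $\bar d$ has feasible controls with cost arbitrarily close to $\bar V(\bar T)$, and less than $\bar N/2$. Such a control has norm less than 1. By (F3) and proposition 5.2, it remains feasible for $d$ close to $\bar d$, with $|y|_2\le\bar R/2<R$, and its cost depends continuously on $d$. This proves (i), as well as

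$$\limsup_{d\to\bar d}V(d)\le\bar V(\bar T).\tag{5.11}$$

In particular $V(d)<N/2$ for $d$ close to $\bar d$. Any control with cost less than $N/2$ has norm less than 1, so that by proposition 5.2

$$|y(t)|_2\le\bar R/2<R\quad\text{for all }t<T^*.\tag{5.12}$$

Thus $(P)$ and $(P_\infty)$ have the same value and the same solutions, and every solution of $(RP)$ satisfies (5.12). In view of lemma 2.2 and theorem 3.4, it only remains to prove that $(P)$ has no solution for $d$ close to $\bar d$.

c) Nonexistence. Assume on the contrary that $d_k\to\bar d$ and that $(P)$ with data $d_k$ has a solution $(u_k,y_k)$. Denote by $T_k$ the horizon and by $J^k$ the cost function. For large $k$ we have $\|u_k\|_2<1$, and (5.12) holds. By (F1), we can fix $\tau<\min(\bar T,1)/4$ such that $y_k$ is bounded in $X(0,3\tau)$.

Lemmas 3.2 and 3.3 then apply with $\varepsilon_0$ and $c$ independent of $k$. They give trajectories $(u_k^\varepsilon,y_k^\varepsilon)$ and numbers $\alpha_k$ such that

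$$\big|J^k_{T_k+\varepsilon}(u_k^\varepsilon,y_k^\varepsilon)-V(d_k)-\alpha_k\varepsilon\big|\le\Lambda^2|\varepsilon|+c\varepsilon^2,\qquad|\varepsilon|\le\varepsilon_0.\tag{5.13}$$

By (3.2) and (5.12), we can reduce $\varepsilon_0$, independently of $k$, so that $|y_k^\varepsilon|_2\le\frac34\bar R$ as long as $y_k^\varepsilon$ exists. These trajectories therefore satisfy the state constraint.

First fix $k$ and take $\varepsilon<0$. The state $y_k$ exists strictly beyond $T_k$. So, for $|\varepsilon|$ small depending on $k$, the advanced trajectory $(u_k^\varepsilon,y_k^\varepsilon)$ is feasible for the horizon $T_k$. On $(T_k+\varepsilon,T_k)$ its control vanishes and $|y_k^\varepsilon|_2\le\bar R/2$. By optimality and (5.13),

$$V(d_k)\le J^k_{T_k+\varepsilon}(u_k^\varepsilon,y_k^\varepsilon)+\tfrac12\Lambda^2|\varepsilon|\le V(d_k)-\alpha_k|\varepsilon|+\tfrac32\Lambda^2|\varepsilon|+c\varepsilon^2 .$$

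Dividing by $|\varepsilon|$ and letting $\varepsilon\uparrow0$, we get $\alpha_k\le\frac32\Lambda^2$.

Now fix $\varepsilon\in(0,\varepsilon_0]$. The delayed trajectory $(u_k^\varepsilon,y_k^\varepsilon)$ is feasible for the horizon $T_k+\varepsilon$. By (5.13), its cost is at most $V(d_k)+\frac52\Lambda^2\varepsilon+c\varepsilon^2$. Letting $k\to\infty$, and using lemma 2.2 and (5.11), we obtain

$$\bar V(\bar T+\varepsilon)\le\bar V(\bar T)+\tfrac52\Lambda^2\varepsilon+c\varepsilon^2 .$$

For small $\varepsilon$ this contradicts (5.10). □

**REMARK 5.5.** The state constraint does give existence in dimension three under a smallness condition, by the potential well argument of Payne and Sattinger [17]. Let $K$ be such that $|z|_4^4\le K|z|_2|\nabla z|_2^3$ on $H_0^1(\Omega)$, and set $\ell:=4/(3KR)$. Assume that

$$|\nabla y_0|_2^2+2V(d)/N<\ell^2/3 .$$

By (2.3), a solution of $(RP)$ satisfies $2E(y(t))<\ell^2/3$ for $t<T$. On the other hand, $|\nabla y(t)|_2=\ell$ would imply $2E(y(t))\ge\ell^2-\frac12KR\ell^3=\ell^2/3$. So $|\nabla y(t)|_2<\ell$ on $[0,T)$, and $(P)$ has a solution.
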